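# Fairest Loads in Split-Delivery Multi-Depot Vehicle Routing: Constant Stretch for Equal Vehicles and $2^{\Theta(\log^* K)}$ for Unequal Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet of $K$ vehicles, each with its own depot and a single tour, serves clients in a metric space. Deliveries may be split. Among the plans whose tours have length at most $D$, different criteria of load balance select different plans. We ask by what factor the tours must be lengthened before one plan is at least as balanced as all of these, under every convex criterion at once and with no loss in the loads.

When the vehicles have equal sizes, an absolute constant suffices. This also holds for unit demands without splitting.

When the sizes are unequal and loads are measured relative to size, no constant suffices. The worst-case factor is $2^{\Theta(\log^* K)}$.

Polynomial-time algorithms achieve both upper bounds. The guarantees concern the longest tour, not the total traveling cost.

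**Keywords:** Load balanced vehicle routing · Fairness · Majorization · Approximation algorithms

## 1 Introduction

### 1.1 Problem definition

A planner who wants balanced vehicle loads has many criteria to choose from: the largest load, the smallest load, their ratio, the sum of squares, or a lexicographic order. Fallah, Didehvar and Rahmati [5] studied approximation algorithms for load balanced routing from one depot. For equal demands, their problem has a *fairest* allocation, in which the loads differ by at most one. All the criteria agree on it.

This agreement ends when tour lengths are limited. Take four vehicles at one depot, and two clients with demands $10$ and $18$. Each client is at distance $1/2$ from the depot and $1$ from the other. On a tour shorter than $2$, a vehicle visits only one client. Minimizing the largest load gives $(5,5,9,9)$, while maximizing the smallest load gives $(6,6,6,10)$. With several distant depots, near-equal loads may remain impossible even on much longer tours.

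We ask whether a fairest plan reappears when the length limit is relaxed. Given a limit $D$, we seek one plan with tours of length at most $\sigma D$ that is at least as balanced, under every convex criterion, as every plan with tours of length at most $D$. We call $\sigma$ the *stretch*.

### 1.2 Our results

Throughout, distances form a symmetric metric, each vehicle makes one tour from a prescribed depot, and some plan meets the limit $D$. Deliveries may be split unless we say otherwise.

For vehicles of equal size, a polynomial-time algorithm finds such a plan with constant stretch (Theorem 2). Its load vector is majorized by that of every plan meeting the limit. The same holds for unit demands without splitting.

For unequal sizes, the quantity to balance is the load divided by the size. We construct instances that require stretch $2^{(1-o(1))\log^* K}$, regardless of running time (Theorem 1). We also give a polynomial-time algorithm with stretch $2^{O(\log^* K)}$ (Theorem 3). Here $\log^*$ is the iterated logarithm.

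For arbitrary unsplittable demands, the computed loads can be realized on the same tours up to one client's demand per vehicle. Our constants are large and have not been optimized.

### 1.3 Related works

Matl, Hartl and Vidal [16, 17] survey equity criteria in vehicle routing and compare the solutions they produce. Without tour lengths, the feasible load vectors form the base polytope of a polymatroid, and a fairest vector exists by work of Megiddo [18] and Fujishige [6]. Kleinberg, Rabani and Tardos [12] and Goel and Meyerson [7] study approximately fairest vectors in other allocation problems. They relax the allocated amounts. We keep the amounts exact and relax the lengths.

Even et al. [4] gave a constant-factor approximation for the longest route from prescribed depots, without loads. The closest earlier result is by Das, Jain and Kumar [3], who obtain a constant factor for unit demands under a uniform hard capacity. In our terms, their rooted version treats one criterion, the largest load, for equal vehicles. Gørtz et al. [9] and Li [14] treat different speeds at one depot. Kaul et al. [11] approximate all symmetric norms of the route *lengths* simultaneously. We know of no earlier bounded-stretch guarantee for all criteria of the *loads*.

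Several of our tools adapt known ideas. Lemma 2 follows the tree splitting and matching of [4]. The use of dense trees as units of load appears in [3]. Lemma 3 uses an extreme-point argument in the style of [13]. Lemma 4 iterates the standard $\mathbb Z_2$ covering graph, and Lemma 7 is inspired by the deterministic coin tossing of Cole and Vishkin [2].

**Paper outline.** Section 2 formulates the problem and proves the lower bound. Section 3 treats equal sizes and Section 4 treats unequal sizes.

## 2 Problem Formulation

The clients $v\in V$ have demands $d_v>0$. The vehicles $i\in I=\{1,\dots,K\}$ have depots $r_i$ and sizes $Q_i>0$. Clients and depots lie in a metric space with distance $c$, and may share locations. All data are rational. We write $d(X)=\sum_{v\in X}d_v$, and likewise for other vectors. Distances to a vehicle are measured to its depot.

For $D>0$, a *$D$-plan* gives each vehicle a closed tour of length at most $D$ through its depot, and divides each demand among the vehicles visiting that client. The load $L_i$ is the amount delivered by vehicle $i$. A *partial* plan may leave demand undelivered.

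We usually scale $D$ to $1$. A set of clients is then *short* if it lies on a closed tour of length at most $1$. Short sets have diameter at most $1/2$.

### 2.1 Balance Criteria

For a load vector $L$ and $t\ge0$, put
$$\Phi_L(t)=\sum_i\min\{L_i,tQ_i\}=\min_{A\subseteq I}\big(L(A)+tQ(I\setminus A)\big).\tag{1}$$
The minimum is attained at the *level set* $\{i:L_i<tQ_i\}$.

**Definition 1.** $L$ is *at least as fair as* $L'$ if $\Phi_L(t)\ge\Phi_{L'}(t)$ for all $t\ge0$.

The load vectors of plans all sum to $d(V)$. On a finite set, every convex function is an affine function plus a nonnegative combination of the functions $(x-t)^+$. Hence Definition 1 is equivalent to
$$\sum_iQ_i\,\varphi(L_i/Q_i)\le\sum_iQ_i\,\varphi(L'_i/Q_i)\quad\text{for every convex }\varphi .$$
In particular, if $L'$ respects the capacities $L'_i\le Q_i$, then so does $L$.

For equal sizes this order is majorization [15]. Then $L$ is no worse than $L'$ in any symmetric measure that obeys the Pigou–Dalton principle. This includes the ratio, the range and the sum of squares considered in [5].

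**Definition 2.** A plan is *$D$-fairest* if its load vector is at least as fair as that of every $D$-plan. Its *stretch* is its longest tour length divided by $D$. Let $\sigma(K)$ be the supremum of the least stretch of a $D$-fairest plan, over all instances that have at most $K$ vehicles and admit a $D$-plan.

### 2.2 Mathematical Model

The relaxation $\mathrm{LP}(D)$ has fractions $y_{iv}\in[0,1]$ and, for each vehicle, a nonnegative circulation $x^i$ on the complete digraph on $V\cup\{r_i\}$. Its constraints are
$$\begin{aligned}
&\textstyle\sum_i y_{iv}=1 &&(v\in V),\\
&\textstyle\sum_e c_ex^i_e\le D &&(i\in I),\\
&x^i(\delta^{\rm in}(X))\ge y_{iv} &&(i\in I,\ v\in X\subseteq V),\\
&y_{iv}=0 &&(c(r_i,v)>D/2).
\end{aligned}$$
Every $D$-plan gives a solution, and flow variables give a formulation of polynomial size. We write
$$V_i=\{v:y_{iv}>0\},\qquad \mu_i(X)=\sum_{v\in X}d_vy_{iv},\qquad L_i=\mu_i(V).$$

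We use two published facts.

**Fact 1** ([1]; polynomial time by [19]). Given a rational circulation $x$ and a root $r$, one can compute a distribution on arborescences rooted at $r$ with the following marginals. Each arc $e$ appears with probability at most $x_e$. Each vertex $v$ appears with probability equal to the smaller of $1$ and the maximum $r$–$v$ flow under capacities $x$.

**Fact 2** [8]. Suppose nonnegative edge values $z$ in a metric give total at least $1$ to every cut separating a set $X$. Then a minimum spanning tree of $X$ has length at most $2\sum_ec_ez_e$.

By Fact 1, a solution of $\mathrm{LP}(1)$ gives each vehicle a random tree $F_i\ni r_i$ of expected length at most $1$, with $\Pr[v\in F_i]\ge y_{iv}$. The constructions in the next three lemmas take polynomial time.

**Lemma 1.** In this setting, every $X\subseteq V_i$ has a subset of demand at least $\mu_i(X)/2$ that lies on a tour of length at most $3$ through $r_i$.

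*Proof.* Walking around a tree of length $\ell$ splits its vertices into at most $\ell+1$ paths of length at most $2$. For $F_i$, the expected number of paths is at most $2$, and the expected demand of $X$ on them is at least $\mu_i(X)$. So some path carries at least $\mu_i(X)/2$. Shortcut it to $X$ and join its ends to $r_i$. ∎

**Lemma 2.** Let each vehicle $i$ of a set $A$ have a random tree $F_i\ni r_i$ of expected length at most $1$. Suppose that every client $v$ of a set $U$ satisfies
$$\sum_{i\in A:\ c(r_i,v)\le1/2}\Pr[v\in F_i]\ge\tfrac12 .$$
Then $U$ can be partitioned into sets $U_i$, $i\in A$, such that $U_i$ lies within distance $2$ of $r_i$, on a tour of length at most $34$ through $r_i$, and in a union of $27$ short sets.

*Proof.* Identify the depots of $A$ into one vertex $r$, and take a minimum spanning tree of $U\cup\{r\}$. Its edges have length at most $1/2$. We may view it as a forest with one tree per depot. Walk around each tree. Cut the walk at vertices into *long* subwalks, of length between $1$ and $3/2$, and a last subwalk of length below $1$. Give the last subwalk to the vehicle at that depot.

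Consider $h$ long subwalks, with client set $X$. Their distinct edges have total length at least $h/2$. Replacing these edges by a spanning tree of $X\cup\{r\}$ preserves connectivity, so every such spanning tree has length at least $h/2$.

Let $N$ be the vehicles of $A$ within $1/2$ of $X$. Apply Fact 2 to twice the expected sum of their trees. This gives $h/2\le4|N|$. By Hall's theorem, each long subwalk can be given to a vehicle within $1/2$ of one of its clients, with at most eight per vehicle.

Serving a long subwalk costs at most $4$, and serving the last one costs at most $2$. Each of the nine subwalks splits into three paths of length at most $1/2$, whose client sets are short. ∎

A *piece* $P$ consists of given portions of the demands of some clients. It has a total weight $d(P)$ and a point called its *centre*. Pieces of weight zero are discarded.

**Lemma 3.** Let the whole demand be divided into pieces, each lying on a tour of length at most $\ell$ through its centre. Suppose vehicle $i$ holds a fraction $\xi_{iP}$ of piece $P$, where

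- $\sum_i\xi_{iP}=1$ for every $P$;
- $\sum_P\xi_{iP}\le h$ for every $i$, with $h$ an integer;
- $\xi_{iP}>0$ only if the centre of $P$ is within $R$ of $i$.

Then there is a $(3h+2)(6R+\ell)$-plan with the loads $L_i=\sum_P\xi_{iP}d(P)$.

*Proof.* Take an extreme point among all such $\xi$ with the given loads. A set of support edges touching $p$ pieces and $q$ vehicles has at most $p+2q$ members, since otherwise $\xi$ could be perturbed in both directions. By Hall's theorem, we can charge each support edge to one of its ends, with at most one charge per piece and two per vehicle.

Fix a vehicle $j$. Let $P_1,\dots,P_n$ be the pieces charged with an edge to $j$, in nondecreasing weight. Lay them consecutively on a line. Cut the line again, listing first the shares of the other vehicles in $P_1$, then their shares in $P_2$, and so on, and last the total share of $j$.

The share of $j$ in $P_1,\dots,P_{l-1}$ weighs at most as much as the last $h$ of these pieces. So the other vehicles' shares from $P_l$ now lie within $P_{l-h},\dots,P_l$. Likewise, the share of $j$ lies in the last $h$ pieces.

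Do this for every $j$. The loads are unchanged. Each vehicle meets at most $h+2(h+1)$ pieces, all with centres within $3R$, and serving one costs at most $6R+\ell$. ∎

### 2.3 Lower Bound on the Stretch

Measure distances between the edges of a graph in its line graph. An ordering of the edges is a *$(\rho,q)$-order* if every initial segment $F$ has the following property. The edges of $F$ within distance $\rho$ of an edge outside $F$ can be assigned to their endpoints, with at most $q$ per vertex. Every ordering is a $(0,0)$-order.

**Lemma 4.** If a $g$-regular graph $G$ with $m$ edges has a $(\rho,q)$-order, then some $g$-regular graph $G'$ with $m2^m$ edges has a $(2\rho+1,q+1)$-order.

*Proof.* Number the edges of $G$ by $0,\dots,m-1$ in order. The vertices of $G'$ are the pairs $(u,x)$, where $u$ is a vertex of $G$ and the *position* $x$ is an $m$-bit integer. If $uv$ has number $j$, join $(u,x)$ to $(v,x')$ whenever $x$ and $x'$ differ exactly in bit $j$. These edges inherit the number $j$.

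Fix a position $y$. Let $E_y$ consist of the edges that are both within $\rho$ of an edge with an end at position at most $y$, and within $\rho$ of an edge with an end at position at least $y$. We show that $E_y$ can be assigned with at most $q+1$ edges per vertex.

The *shell* of a vertex at position $x\ne y$ is the most significant bit in which $x$ and $y$ differ. Let $e\in E_y$ have number $j$.

*Case 1: the ends of $e$ agree with $y$ above bit $j$.* Exactly one end has shell $j$. Assign $e$ to it. Each vertex receives at most one such edge.

*Case 2: both ends have the same shell $h>j$.* Edges numbered below $h$ preserve this shell and stay strictly on one side of $y$. So $e$ is within $\rho$ of an edge numbered at least $h$, and the same holds for its projection in $G$. Assign $e$ as its projection is assigned for the segment $\{0,\dots,h-1\}$. Each vertex has one shell, so it receives at most $q$ such edges.

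Now let the *value* of an edge $e$ be the least position of an end of an edge within $\rho$ of $e$. Order the edges of $G'$ by value. Let $F$ be an initial segment whose last edge has value $y$. Suppose $e\in F$ is within $2\rho+1$ of some $e'\notin F$.

The value of $e$ is at most $y$. The value of $e'$ is at least $y$, so every edge within $\rho+1$ of $e'$ has an end at position at least $y$. One of these edges is within $\rho$ of $e$. Thus $e\in E_y$, as required. ∎

**Theorem 1.** With unequal sizes and split deliveries, $\sigma(K)\ge2^{(1-o(1))\log^*K}$.

*Proof.* Fix $q\ge1$, and put $\rho=2^q-1$ and $g=(q+1)2^{q+2}$. Apply Lemma 4 $q$ times, starting from the complete graph of degree $g$. We obtain a $g$-regular graph with $n$ vertices and a $(\rho,q)$-order of its $m$ edges. Number the edges $1,\dots,m$. Let $\kappa(j)$ be the largest number of an edge within $\rho$ of edge $j$.

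Give the edges length $1$, place different components far apart, and let $D=1$. Put $\eta=3^{-m}/(2m)$. The instance has:

- a client $j$ of demand $3^{-j}$ at the midpoint of each edge $j$;
- a *local* vehicle of size $\eta^{\kappa(j)+1}$ at each client $j$;
- $q+1$ *main* vehicles of size $1$ at each vertex.

For $1\le k\le m$, let $A_k$ consist of the main vehicles and the local vehicles at clients with $\kappa(j)<k$. There is a $1$-plan in which $A_k$ serves all the clients $j\le k$. Those with $\kappa(j)\ge k$ go to distinct adjacent main vehicles: use the assignment for the segment $\{1,\dots,k-1\}$, and one spare vehicle for client $k$. Every other client uses its local vehicle.

At $t=\eta^{-k}$ we have $tQ_i\ge1>d(V)$ on $A_k$, and $tQ_i\le\eta$ elsewhere. So the loads of a $1$-fairest plan satisfy
$$L(A_k)+m\eta\ge\Phi_L(t)\ge\sum_{j\le k}3^{-j}.$$
Therefore
$$L(I\setminus A_k)\le\sum_{j>k}3^{-j}+m\eta<3^{-k}.$$

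Suppose this plan has stretch at most $2\rho$. A local vehicle that reaches client $k$ starts within $\rho$ of it, so it is outside $A_k$. These vehicles cannot deliver the whole demand $3^{-k}$. Hence a main vehicle visits every client. Clients are at mutual distance at least $1$, so a tour visits at most $2\rho$ of them. This gives $gn/2=m\le2\rho(q+1)n$, contrary to the choice of $g$.

The instance has at most $2m$ vehicles. Since $4a2^a\le2^{4a}$ for $a\ge1$, each application of Lemma 4 increases $\log^*$ of four times the number of edges by at most one. Thus $\log^*(2m)\le q+O(\log^*q)$. For a given $K$, take the largest $q$ whose instance has at most $K$ vehicles. ∎

## 3 Vehicles of Equal Size

We scale so that $D=1$ and every $Q_i=1$.

### 3.1 Load Balancing Algorithm

The algorithm combines a cover of all clients with a collection of dense groups. Load moves between vehicles only through the groups.

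**Algorithm 1**

**Input:** an instance with equal sizes that admits a $1$-plan.
**Output:** a $1$-fairest plan.

1. Solve $\mathrm{LP}(1)$. Use Lemma 2 to partition $V$ into *home sets* $U_i$.
2. Partition $V$ into *groups* by repeating the following step. For each client $u$, solve the one-vehicle version of $\mathrm{LP}(1)$ with depot $u$, dropping the covering equations and maximizing the ungrouped demand served. Apply Lemma 1. The heaviest set found becomes a group, with its $u$ as centre.
3. Call a vehicle *adjacent* to a group if it is within $7/2$ of the centre. Scan the groups in nonincreasing weight. *Accept* a group if it and the earlier accepted groups can be given to adjacent *owners*, with at most $112$ per owner. Fix the final assignment.
4. The pieces are the accepted groups and the remainders of the home sets. The remainder of $U_i$ has owner $i$ and centre $r_i$.
5. Allow each vehicle to hold any fractions of the pieces it owns. It may also hold fractions totalling at most $224$ of other accepted groups with centres within $11/2$. Among all such divisions of the pieces, lexicographically maximize the load vector $L$ sorted in nondecreasing order.
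6. Apply Lemma 3.

Step 3 is the greedy algorithm in a transversal matroid. Step 5 is a lexicographic linear program, because the sum of the $k$ smallest loads is $\max_\theta\big(k\theta-\sum_i(\theta-L_i)^+\big)$. So the running time is polynomial.

### 3.2 Analysis

**Lemma 5.** The vector $L$ is at least as fair as the load vector $L'$ of any $1$-plan.

*Proof.* Fix $t>0$ and let $A=\{i:L_i<t\}$. Call a group *heavy* if it weighs at least $t/112$. Call the clients of all other groups *light*. Every group lies within $1/2$ of its centre. We need three observations.

(a) *A short set has light demand at most $2t/112$, and a home set has light demand at most $54t/112$.*

When the first non-heavy group is formed, all light clients are ungrouped. That group weighs at least half the ungrouped demand of any short set. A home set lies in $27$ short sets.

(b) *Let $i\in A$. The vehicles of $A$ entirely hold every piece owned by $i$, and every accepted group of weight at least $t/224$ with centre within $11/2$ of $i$.*

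Otherwise, move a tiny fraction of that piece from a vehicle outside $A$ to $i$. This is allowed unless $i$ does not own the piece and its allowance of $224$ is exhausted. In that case $i$ holds part of a group of weight below $t/224$ that it does not own, and it returns an equal fraction of that group to the owner. The load of $i$ rises. The only load that can fall stays larger than that of $i$. This contradicts Step 5.

(c) *There is a family $\mathcal D$ of heavy groups, containing all rejected heavy groups, such that every vehicle adjacent to $\mathcal D$ owns $112$ groups of $\mathcal D$.*

The assignment of Step 3, restricted to heavy groups, has maximum size. Take the groups reachable by alternating paths from rejected heavy groups.

Let $Z$ be the vehicles adjacent to $\mathcal D$, and put $A'=A\setminus Z$. Let $H$ be the clients that lie in pieces held entirely by $A$ but in no group of $\mathcal D$. By (b) and (c),
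$$L(A)\ge d(H)+t|A\cap Z|.\tag{2}$$

Call a piece *exposed* if it is not held entirely by $A$ and has a client within $1/2$ of a vehicle of $A'$. Let $B$ be the set of owners of exposed pieces. By (b), $B$ is disjoint from $A$, and an exposed group weighs less than $t/224$. We bound the amount that $A'\cup B$ delivers outside $H$ in the $1$-plan.

First let $v\notin H$ be served by some $a\in A'$. The group of $v$ is adjacent to $a$, so it is not in $\mathcal D$. Hence the piece of $v$ is exposed. If that piece is the remainder of a home set, then the group of $v$ was rejected, so $v$ is light. The demand of all such clients is therefore at most
$$|B|\Big(\frac{54t}{112}+112\cdot\frac t{224}\Big).$$

Next let $b\in B$ serve a client $v$ whose group $G$ is heavy. Let $a\in A'$ witness that a piece of $b$ is exposed.

- If this piece is the remainder of $U_b$, then $c(r_a,r_b)\le5/2$. So $G$ is adjacent to $a$, and $G\notin\mathcal D$.
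- Otherwise $b$ owns a non-heavy group, so $b\notin Z$. As $G$ is adjacent to $b$, again $G\notin\mathcal D$. Here $c(r_a,r_b)\le9/2$.

In both cases $G$ is accepted and its centre is within $11/2$ of $a$. By (b), $v\in H$. Thus $b$ delivers only light demand outside $H$, at most $2t/112$ in all.

Adding the two bounds gives $L'(A'\cup B)\le d(H)+t|B|$. By (1) and (2),
$$\Phi_{L'}(t)\le d(H)+t(K-|A'|)\le L(A)+t(K-|A|)=\Phi_L(t).\qquad∎$$

**Theorem 2.** Suppose the sizes are equal and a $D$-plan exists. A $D$-fairest plan with split deliveries and stretch below $7\cdot10^4$ can be found in polynomial time. For unit demands, one can find an unsplit plan with the same bound on the stretch that is at least as fair as every unsplit $D$-plan.

*Proof.* Fairness follows from Lemma 5. Lemma 3 applies with $h=337$, $R=11/2$ and $\ell=34$, giving stretch at most $1013\cdot67$.

For unit demands, keep the tours and sort the vehicles by nondecreasing $L_i$. Require every load, and every prefix sum of loads, to lie between the floor and the ceiling of its present value. These are network flow constraints, so there is an integral assignment satisfying them. Call its loads $\hat L$.

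For an integer $t$, the set $A=\{i:L_i<t\}$ is a prefix, with $\hat L_i\le t$ on $A$ and $\hat L_i\ge t$ elsewhere. Hence $\Phi_{\hat L}(t)\ge\lfloor\Phi_L(t)\rfloor\ge\Phi_{L'}(t)$ for the integral loads $L'$ of any unsplit $D$-plan. Both $\Phi_{\hat L}$ and $\Phi_{L'}$ are linear between consecutive integers. ∎

## 4 Vehicles of Unequal Sizes

After two combinatorial lemmas, the proof has three steps. We show that the loads of any solution of the relaxation can be realized with constant stretch. We then show that, for any ordering of the fleet, one plan lets every prefix deliver as much as it could alone. Finally, a fixed-point argument makes the ordering agree with the ratios $L_i/Q_i$.

### 4.1 Ranks and Labels

Suppose each vehicle $j$ has an integer rank $\operatorname{rk}(j)\ge0$. A *token* of *stage* $s$ is a pair $(j,s)$ with $0\le s\le\operatorname{rk}(j)$. A vehicle is *$\rho$-eligible* for this token if it has rank at most $s$ and is within $\rho$ of $r_j$.

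**Lemma 6.** Given $\rho$ and a linear order of seniority on the vehicles, one can find ranks and token owners in polynomial time such that:

- each vehicle owns at most seven tokens;
- each token $(j,s)$ that has a $\rho$-eligible vehicle has an owner within $\rho$ of $r_j$, at least as senior as every $\rho$-eligible vehicle.

*Proof.* Start with all ranks zero and all tokens unlocked. At any moment, an unlocked token is *offered* to its most senior eligible vehicle, if there is one. While some vehicle is offered at least four tokens, promote it. It unlocks the tokens it had locked, locks four of the offered ones, and increases its rank by one.

Let $n_s$ count the vehicles of rank at least $s$, or equivalently the tokens of stage $s$. We claim that $n_s\le K2^{-s}$ throughout. After a promotion, every vehicle of rank above $s$ has four locked tokens of stage at least $s$. All these tokens existed before that promotion. By induction,
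$$4n_{s+1}\le\sum_{s'\ge s}K2^{-s'}=2K2^{-s}.$$
This proves the claim, so there are at most $K$ promotions.

At the end, each vehicle owns its locked tokens and the at most three tokens offered to it. Ranks only increase, so the eligible set of a token only shrinks after the token is locked. This gives the second property. ∎

**Lemma 7.** There is an integer $M=O(4^{\log^*K})$ with the following property. Let $t$ map a finite metric space to a linearly ordered set of at most $K$ elements, and let $r>0$. There is a labelling $\lambda$ into the same set such that
$$t(x)\le\lambda(x)\le\max\{t(y):c(x,y)\le Mr\},$$
and $\lambda$ takes at most $M$ values on every set of diameter at most $r$.

*Proof.* Scale $r$ to $1$, and write $B(x,R)$ for a closed ball. Call $(R,N)$ *good for $\ell$* if every map into $\{1,\dots,\ell\}$ has such a labelling, with radius $R$ in the maximum and at most $N$ values on each set of diameter at most $1$. The pair $(0,3)$ is good for $\ell\le3$. We show that if $(R,N)$ is good for $\lceil\log_2\ell\rceil+1$, then $(2R+2,4N)$ is good for $\ell$. The lemma follows after $\log^*K+O(1)$ steps.

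Let $u(x)$ be the maximum of $t$ on $B(x,R+1)$. Let $J(x)$ be the interval spanned by the values of $u$ on $B(x,R+1)$. Every number in $J(x)$ lies between $t(x)$ and the maximum of $t$ on $B(x,2R+2)$.

Let $b(x)\ge0$ be the least integer such that $u$ varies by less than $2^{b(x)}$ on $B(x,1)$. It takes at most $\lceil\log_2\ell\rceil+1$ values. Apply the hypothesis to $b$, obtaining labels $b'$.

If $b'(x)=0$, put $\lambda(x)=u(x)$. If $b'(x)=s\ge1$, some $y\in B(x,R)$ has $b(y)\ge s$, so $J(x)$ has length at least $2^{s-1}$. It therefore contains a multiple of $2^{s-1}$ at distance less than $2^{s-1}$ from $u(x)$. Let $\lambda(x)$ be this multiple.

In a set of diameter at most $1$, the points with $b'=s$ have $u$-values differing by less than $2^s$, since $b\le b'$. They receive at most four labels. At most $N$ values of $s$ occur in the set. ∎

### 4.2 Rounding the Relaxation

**Lemma 8.** From a solution of $\mathrm{LP}(D)$ one can compute, in polynomial time, a $10^5D$-plan with the same loads.

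*Proof.* Let $D=1$ and ignore vehicles of load zero. Apply Lemma 6 with $\rho=9/2$, making vehicles of larger load more senior. Let $m(v)$ be the largest $s$ with $\sum_{i:\operatorname{rk}(i)\ge s}y_{iv}\ge1/2$.

*Assigning clients to tokens.* Process the stages $s$ in decreasing order, with two steps at each stage.

1. Use Lemma 2 to distribute the unassigned clients with $m(v)=s$ among the tokens of stage $s$.
2. For each token $(j,s)$ in turn, apply Lemma 1 eight times in succession to the unassigned part of $V_j$. Assign the resulting sets to this token, and call their union $T(j,s)$.

Let $\operatorname{st}(v)$ be the stage at which $v$ is assigned. The clients of $(j,s)$ lie within $2$ of $r_j$, on a tour of length at most $58$ through $r_j$. Moreover,
$$m(v)<s\ \text{ on }T(j,s),\qquad \mu_j(\{\operatorname{st}<s\})\le d(T(j,s))/4.\tag{3}$$

*Reserves.* For each $j$, choose $h_j$ so that both $\{\operatorname{st}\le h_j\}$ and $\{\operatorname{st}\ge h_j\}$ have $\mu_j$-measure at least $L_j/2$. We build disjoint *reserves* $O_j$, processing the vehicles in nonincreasing load.

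If the earlier reserves have $\mu_j$-measure at least $L_j/4$, let $O_j=\emptyset$. Otherwise Lemma 1 gives a set $O_j\subseteq V_j\cap\{\operatorname{st}\le h_j\}$ outside them. We trim it to $d(O_j)=L_j/8$, splitting one client into two co-located copies if necessary.

*Pieces.* Half of each demand in a nonempty $O_j$ forms a piece of weight $L_j/16$. The remaining demand of the clients of a token $(j,s)$ forms another piece. Both kinds have centre $r_j$. Vehicle $a$ *may use* a piece if it owns the corresponding token, or if the piece weighs at least $L_a/224$ and has its centre within $10$ of $a$.

We show that, for every $A\subseteq I$, the pieces that some vehicle of $A$ may use weigh at least $L(A)$. A maximum flow then divides the pieces with loads $L$. Each vehicle holds fractions totalling at most $7+224$, so Lemma 3 gives tours of length at most $695\cdot118<10^5$.

Fix $A$ and put $\bar\mu=\sum_{j\notin A}\mu_j$. Let $Y$ be the set of clients $v$ within $3/2$ of some $a\in A$ with $\operatorname{rk}(a)\le\operatorname{st}(v)$. Define $Y'$ in the same way with radius $5/2$.

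For $i\in A$, let $s_i$ be the least rank of a vehicle of $A$ within $1$ of $i$. Then $V_i\cap\{\operatorname{st}\ge s_i\}\subseteq Y$, and in particular $T(i,s_i)\subseteq Y$. Every vehicle of $A$ with a share of a client $v\in T(i,s_i)$ has rank at least $s_i>m(v)$. So $A$ has less than half of $v$. By (3),
$$\mu_i(V\setminus Y)\le d(T(i,s_i))/4\le\bar\mu(T(i,s_i))/2 .$$
The sets $T(i,s_i)$ are disjoint. Summing over $A$ gives
$$d(Y)\ge L(A)+\bar\mu(Y)/2.\tag{4}$$

If a token has a client in $Y'$, the witnessing vehicle $a\in A$ is eligible for it. So the token has an owner $b$ within $9$ of $a$, with $L_b\ge L_a$. Let $B$ be the set of these owners that are outside $A$. The set $A$ may use the token's piece unless $b\in B$ and the piece weighs less than $L_b/224$. These exceptions weigh at most $7L(B)/224=L(B)/32$.

Let $O^+$ be the union of the reserves whose pieces $A$ may use, and let $O^-$ be the union of the other reserves. The reserves of $A$ lie in $O^+$. Put $W=Y'\cup O^+$. The weight that $A$ may use is at least
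$$d(Y)-\tfrac12d(Y\cap O^-)+\tfrac12d(W\setminus Y)-\tfrac1{32}L(B).$$
By (4), this is at least
$$L(A)+\Big[\tfrac14\bar\mu(W)+\tfrac14d(W\setminus Y)\Big]-\Big[\tfrac12d(Y\cap O^-)+\tfrac1{32}L(B)\Big].$$
We compare the two brackets for each $j\notin A$.

*Case 1: $O_j$ meets $Y$.* Then $V_j\cap\{\operatorname{st}\ge h_j\}\subseteq Y'$. So $\mu_j(W)/4\ge L_j/8$, while $j$ contributes at most $L_j/16+L_j/32$ to the second bracket.

*Case 2: $O_j$ avoids $Y$.* Then $j$ contributes to the second bracket only if $j\in B$, and the contribution is $L_j/32$. In that event, some $a\in A$ within $9$ of $j$ has $L_a\le L_j$. Hence every reserve that meets $V_j$ and was built no later than $O_j$ lies in $O^+$. If $O_j=\emptyset$, this gives $\mu_j(W)/4\ge L_j/16$. Otherwise $O_j\subseteq W\setminus Y$, and $d(O_j)/4=L_j/32$.

Thus the first bracket is at least the second. ∎

### 4.3 Serving All Prefixes of the Fleet

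Let $f_D(A)$ be the largest demand that the vehicles of $A$ can deliver in a partial $D$-plan. With $M$ from Lemma 7, put
$$\gamma=192,\qquad R=2M+1,\qquad \Delta=M(2M+\gamma)(2R+1)=O(M^3).$$

**Lemma 9.** For every ordering $1,\dots,K$ of the vehicles, there is a partial $287\Delta D$-plan in which, for every $k$, the first $k$ vehicles deliver at least $f_D(\{1,\dots,k\})$.

Only existence is needed, so the construction need not be efficient. We define nested *cores* $C_k$ that the first $k$ vehicles will serve completely. We then show that extra demand outside the cores compensates for what the cores miss.

*Proof.* Let $D=1$. A set of clients is *near* vehicle $a$ if all its members are within $R$ of $a$.

**Step 1: levels.** The *levels* $\tau$ are consecutive powers of two, from one below $\min_vd_v$ to one above $d(V)$. For each level, consider the following program, where $T$ ranges over short sets:
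$$\min\Big\{\sum_Tx_T+\sum_v\frac{d_v}\tau u_v:\ \sum_{T\ni v}x_T+u_v\ge1\ \ (v\in V),\ \ x,u\ge0\Big\}.$$
Fix optimal primal and dual solutions $x^\tau$ and $z^\tau$. We call $x^\tau_T$ the *mass* of $T$ at level $\tau$. Dual feasibility and complementary slackness give:

- (i) $z^\tau(T)\le1$ for every short $T$, with equality if $x^\tau_T>0$;
- (ii) $0\le z^\tau_v\le d_v/\tau$, and $\sum_{T\ni v}x^\tau_T\ge1$ if $z^\tau_v<d_v/\tau$;
- (iii) $\sum_{T\ni v}x^\tau_T\le1$ if $z^\tau_v>0$.

Let $p(v)$ be the least level with $z^\tau_v=d_v/\tau$. It exists because $x^\tau=0$ at the top level. It is not the bottom level, because $z_v^\tau\le1$. At each level below $p(v)$, the sets containing $v$ have mass at least $1$. By (i), every short $T$ satisfies
$$d(\{v\in T:p(v)\le\tau\})\le\sum_{\tau'\le\tau}\tau'\le2\tau.\tag{5}$$

**Step 2: cores.** For each $k$ and each level, *allot* as much mass as possible to the vehicles $a\le k$. A vehicle receives at most $2$ units per level, and only from sets with a client within $1/2$ of it. Obtain the allotment for $k+1$ from that for $k$ by augmenting paths. Then the *excess* of each set at each level, meaning its unallotted mass, does not increase with $k$.

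Fix an order of the pairs $(\tau,T)$ by nonincreasing level. For each $k$ separately, let the vehicles $1,\dots,k$ take turns. Each *collects* the first $\gamma$ units of remaining excess on sets near it, or all of it if there is less.

Let $\theta_a(k)$ be the highest level at which excess remains on a set near $a$ after its turn, or $0$ if there is none. If $\theta_a(k)>0$, then $a$ collected $\gamma$ units, all at levels at least $\theta_a(k)$. The excess left after a turn is a coordinatewise monotone function of the excess before it. Hence $\theta_a(k)$ does not increase with $k$.

Let $\theta^+_a(k)$ be the least level above $\theta_a(k)$. Define
$$C_k=\{v:\ c(r_a,v)\le\tfrac12\text{ and }p(v)>\theta_a^+(k)\text{ for some }a\le k\}.$$
Then $C_1\subseteq\dots\subseteq C_K$.

**Claim 1.** Each vehicle $a\le k$ can be given mass at most $2M+\gamma$ on short sets near it, so that each client of $C_k$ lies in sets of total mass at least $1$.

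*Proof of Claim 1.* For $v\in C_k$ choose a witness $a(v)$, and put $t(v)=\theta^+_{a(v)}(k)$. This function takes at most $K$ values. Apply Lemma 7 on $C_k$, with $r=2$ and the order reversed. We get levels $\lambda(v)$ with $t(v')\le\lambda(v)\le t(v)$, for some $v'$ within $2M$ of $v$.

Since $\lambda(v)<p(v)$, the sets containing $v$ have mass at least $1$ at level $\lambda(v)$. They are all near $a(v')$, and $\lambda(v)>\theta_{a(v')}(k)$. So all this mass is allotted or collected.

Let each vehicle keep everything it collected. Of its allotted mass at level $\tau$, let it keep the sets that contain a client labelled $\tau$. Allotted sets lie within $1$ of the vehicle, so at most $M$ levels are involved. ∎

**Claim 2.** Let $O$ be the set of clients visited by the vehicles $1,\dots,k$ in a partial $1$-plan. There are disjoint sets $X_1,\dots,X_k\subseteq V\setminus O$, where $X_a$ is a union of at most $\gamma+2$ short sets near $a$, whose union $X$ satisfies $d(X)\ge2d(O\setminus C_k)$.

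*Proof of Claim 2.* Write $\theta_a=\theta_a(k)$. If $\theta_a=0$, the clients on the tour of $a$ all lie in $C_k$. Otherwise (5) applies with $\tau=2\theta_a$. Hence
$$d(O\setminus C_k)\le4\sum_{a\le k}\theta_a .$$

Build the sets $X_a$ greedily. Call a vehicle *full* once it has picked $\gamma+2$ sets. Repeatedly choose the heaviest nonempty short set of unpicked clients outside $O$ that is near some vehicle $a\le k$ which is not full, and let $a$ pick it. The weights picked are nonincreasing.

Fix a level $\tau$. Pause when all picks of weight at least $\tau/4$ have been made. Let $N_\tau$ be their number, and let $O'$ be their union with $O$. Let $g_\tau$ be the total mass collected at level $\tau$.

In the allotment at level $\tau$, let $\mathcal T$ and $Z$ be the sets and the vehicles reachable by alternating paths from sets with positive excess. Each vehicle of $Z$ is allotted exactly $2$ units, all from $\mathcal T$. Every vehicle $a\le k$ within $1/2$ of a client of $\bigcup\mathcal T$ belongs to $Z$. By (i),
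$$z^\tau\Big(O'\cap\bigcup\mathcal T\Big)\le|Z|+N_\tau .$$

Take the mass at level $\tau$ that is allotted to $Z$ or collected. All of it lies on $\mathcal T$. Delete the part belonging to full vehicles. There are at most $N_\tau/(\gamma+2)$ of them, so mass at least $2|Z|+g_\tau-N_\tau$ remains.

Each set $T$ with remaining mass is near a vehicle that is not full, so $d(T\setminus O')<\tau/4$. By (i) and (ii), $z^\tau(T\cap O')\ge3/4$. Summing over the remaining mass and using (iii), we obtain
$$\tfrac34\big(2|Z|+g_\tau-N_\tau\big)\le|Z|+N_\tau .$$
Thus $g_\tau\le3N_\tau$. A pick of weight $\omega$ is counted in $N_\tau$ only for $\tau\le4\omega$. Therefore
$$\gamma\sum_{a\le k}\theta_a\le\sum_\tau\tau g_\tau\le3\sum_\tau\tau N_\tau\le24\,d(X).$$
As $\gamma=192$, we get $d(X)\ge8\sum_a\theta_a$. ∎

**Step 3: the plan.** Apply Lemma 6 with $\rho=3\Delta$, making smaller indices more senior. For $v\in C_K$, let $k(v)$ be the first $k$ with $v\in C_k$, and put
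$$m(v)=\min\{\operatorname{rk}(a):a\le k(v),\ c(r_a,v)\le R^2\}.$$

We first show that the vehicles of rank at least $s$ can cover $W_s=\{v\in C_K:m(v)=s\}$. Apply Lemma 7 to $k(\cdot)$ on $W_s$, with $r=2R$. We get labels with $k(v)\le\lambda(v)\le k(v')$, for some $v'\in W_s$ within $2RM$ of $v$. For each $k$, take from the cover of $C_k$ in Claim 1 the sets that contain a client labelled $k$. Together they cover every client of $W_s$ with mass at least $1$.

A vehicle used for $v$ has index at most $k(v')$, and is within $R+2RM=R^2$ of $v'$. So its rank is at least $m(v')=s$. The clients within $R$ of a vehicle carry at most $M$ labels, so its total mass is at most $M(2M+\gamma)$.

Let each vehicle connect each of its sets to its depot independently, with probability equal to the smaller of $1$ and the mass. This gives random trees of expected length at most $\Delta$. Each client of $W_s$ is reached, by a vehicle within $R\le\Delta/2$, with probability at least $1-1/e$. Thus Lemma 2 applies with all distances scaled by $\Delta$.

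Now process the stages $s$ in decreasing order.

1. Use Lemma 2 to distribute the unassigned clients of $W_s$ among the tokens of stage $s$.
2. For each token $(j,s)$ in turn, assign to it the heaviest set $T(j,s)$ of unassigned clients that is a union of at most $\gamma+2$ short sets near $j$.

The clients of $(j,s)$ lie within $2\Delta$ of $r_j$, on a tour of length at most $35\Delta$ through $r_j$. Each vehicle serves the clients of the tokens it owns. Its tour has length at most $7(6\Delta+35\Delta)=287\Delta$.

**Step 4: the prefix loads.** Fix $k$, and let $U$ be the set of clients served by the first $k$ vehicles. For $a\le k$, let $s_a$ be the least rank of a vehicle $a'\le k$ within $R^2+R$ of $a$. Let $v$ be a client within $R$ of $a$.

- If $v$ is assigned at a stage at least $s_a$, then $v\in U$. Indeed, the vehicle $a'$ attaining $s_a$ is eligible for the token of $v$, because $R^2+2R+2\Delta\le3\Delta$. So the owner has index at most $a'\le k$.
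- If $v\in C_k$, then $m(v)\ge s_a$. So $v$ is assigned before $T(a,s_a)$ is chosen.

Consequently $C_k\subseteq U$, and the disjoint sets $T(a,s_a)$, $a\le k$, lie in $U\setmin\!\setminus C_k$.

Take $O$ with $d(O)=f_1(\{1,\dots,k\})$, and take the sets $X_a$ from Claim 2. By the first point, $X_a\setminus U$ was unassigned when $T(a,s_a)$ was chosen. Hence $d(T(a,s_a))\ge d(X_a\setminus U)$. Summing over $a$ gives
$$d(U)\ge d(O\cap C_k)+d(X\setminus U).$$
Since $X$ avoids $O$, we also have
$$d(U)\ge d(O\cap C_k)+d(X\cap U).$$
Averaging gives $d(U)\ge d(O\cap C_k)+d(X)/2\ge d(O)$. ∎

### 4.4 The Fairest Plan

Put $D'=10^5D$ and $D''=(287\Delta+1)D'$. For $A\subseteq I$, define
$$\beta(A)=\max\big\{\Phi_{L'}(t)-tQ(I\setminus A):\ t\ge0,\ L'\text{ a load vector of }\mathrm{LP}(D)\big\}.$$
This is the value of a polynomial-size linear program, obtained by introducing variables bounded above by both $L'_i$ and $tQ_i$. By (1), a vector $L$ is at least as fair as every load vector of $\mathrm{LP}(D)$ exactly when
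$$L(A)\ge\beta(A)\quad\text{for all }A\subseteq I.\tag{6}$$

**Algorithm 2**

**Input:** an instance that admits a $D$-plan.
**Output:** a $D$-fairest plan.

1. Find a solution of $\mathrm{LP}(D'')$ whose loads satisfy (6).
2. Round it by Lemma 8.

**Theorem 3.** For arbitrary sizes and split deliveries, if a $D$-plan exists, then Algorithm 2 finds a $D$-fairest plan of stretch $O(64^{\log^*K})$ in polynomial time. Hence $\sigma(K)=2^{\Theta(\log^*K)}$.

*Proof.* We first show that Step 1 is feasible. Let $\mathcal L$ be the polytope of load vectors of $\mathrm{LP}(D'')$. For $L\in\mathcal L$, define the convex set
$$\Gamma(L)=\{\tilde L\in\mathcal L:\ \tilde L(A)\ge f_{D'}(A)\text{ for every level set }A\text{ of }L\}.$$

Order the vehicles by nondecreasing $L_i/Q_i$, so that the level sets are prefixes. Apply Lemma 9 with the limit $D'$, and deliver any remaining demand along the tours of a $D$-plan. The result is a $D''$-plan with loads in $\Gamma(L)$. So $\Gamma(L)$ is nonempty.

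Each level set of $L$ is also a level set of every vector sufficiently close to $L$. Hence $\Gamma$ has a closed graph. By Kakutani's theorem, a correspondence from a nonempty polytope to itself with a closed graph and nonempty convex values has a fixed point. Let $L\in\Gamma(L)$.

Let $L'$ be a load vector of $\mathrm{LP}(D)$. By Lemma 8, it is the load vector of a $D'$-plan. (It suffices to consider rational $L'$, since these are dense in the polytope.) For $t\ge0$ and $A=\{i:L_i<tQ_i\}$,
$$\Phi_L(t)=L(A)+tQ(I\setminus A)\ge f_{D'}(A)+tQ(I\setminus A)\ge\Phi_{L'}(t).$$
So $L$ satisfies (6).

To separate over (6), it suffices to test the at most $K+1$ level sets of the candidate vector, because these attain the minimum in (1). The values $\beta(A)$ have polynomial encoding length. The ellipsoid method [10] therefore performs Step 1 in polynomial time.

Step 2 preserves the loads, so the output is $D$-fairest. Its tours have length at most $10^5D''=O(M^3)D$. The last assertion follows together with Theorem 1. ∎

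**Remark (unsplittable demands).** Any plan can be made unsplit on the same tours while changing each load by at most $\max_vd_v$, by a standard argument (compare [20]). For each vehicle, sort its clients by nonincreasing demand. Round the fractional number of clients it serves in every prefix to its floor or ceiling. Flow integrality permits this for all vehicles at once, and summation by parts gives the bound. This applies to the plans of Theorems 2 and 3.

## 5 Conclusion

A limit on tour lengths makes the criteria of load balance conflict. For metric multi-depot routing with split deliveries, we have determined how far the limit must be relaxed to remove the conflict. A constant factor suffices for vehicles of equal size. For unequal sizes, the worst-case factor satisfies
$$(1-o(1))\log^*K\le\log_2\sigma(K)\le6\log^*K+O(1).$$

Two questions remain. For equal sizes, the example of Section 1.1 requires stretch $2$, far below our constant. For unequal sizes, our lower bound uses widely different sizes, and we do not know the right stretch as a function of the ratio between the largest size and the smallest.

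## References

1. J. Bang-Jensen, A. Frank, B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.* 8 (1995).
2. R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Inf. Control* 70 (1986).
3. S. Das, L. Jain, N. Kumar. A constant factor approximation for capacitated min-max tree cover. *APPROX/RANDOM 2020*, LIPIcs 176, 55:1–55:13.
4. G. Even, N. Garg, J. Könemann, R. Ravi, A. Sinha. Min-max tree covers of graphs. *Oper. Res. Lett.* 32 (2004).
5. H. Fallah, F. Didehvar, F. Rahmati. Approximation algorithms for the load balanced capacitated vehicle routing problem. arXiv:1309.1846.
6. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5 (1980).
7. A. Goel, A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica* 44 (2006).
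8. M. X. Goemans, D. J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Math. Program.* 60 (1993).
9. I. L. Gørtz, M. Molinaro, V. Nagarajan, R. Ravi. Capacitated vehicle routing with nonuniform speeds. *Math. Oper. Res.* 41 (2016).
10. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
11. M. Kaul, K. Luo, M. Mnich, H. Röglin. Approximate minimum tree cover in all symmetric monotone norms simultaneously. arXiv:2501.05048.
12. J. Kleinberg, Y. Rabani, É. Tardos. Fairness in routing and load balancing. *J. Comput. Syst. Sci.* 63 (2001).
13. J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.* 46 (1990).
14. H. Li. Improved approximations for vehicle routing with nonuniform speeds. arXiv:2610.12195.
15. A. W. Marshall, I. Olkin, B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
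16. P. Matl, R. F. Hartl, T. Vidal. Workload equity in vehicle routing problems: a survey and analysis. arXiv:1605.08565.
17. P. Matl, R. F. Hartl, T. Vidal. Workload equity in vehicle routing: the impact of alternative workload resources. arXiv:1803.01795.
18. N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Math. Program.* 7 (1974).
19. I. Post, C. Swamy. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. *SODA 2015*.
20. D. B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.* 62 (1993).
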